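# Adam in a Random Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the parameter space of a learning problem is rotated at random, once, and Adam is then run in the new coordinates. Experiments show that much of Adam's advantage over stochastic gradient descent disappears. We identify the algorithm that is left. For smooth, possibly non-convex losses with bounded stochastic gradients of effective rank $r$, the iterates follow those of momentum SGD with a single adaptive step size. Over any bounded stretch of gradient-flow time, the squared distance between the two runs is $\widetilde O(1/r+1-\beta_2)$, whatever the dimension. An example attains this rate up to logarithmic factors. The noise need not be Gaussian or symmetric. We also show that Adam's preconditioner stays nearly scalar for a number of steps exponential in $r$.

## 1 Introduction

Let $f$ be a loss on $\mathbb R^D$, accessed through stochastic gradients $g(w,\xi)$ computed from i.i.d. samples $\xi_1,\xi_2,\ldots$. Adam (Kingma and Ba, 2015) gives each coordinate its own step size, so its behavior depends on the basis. Xie, Mohamadi and Li (2025) and Maes et al. (2024) found that it trains transformers markedly worse after a random rotation, and the latter argue that existing theory does not account for this. What does Adam do in a typical basis?

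We answer this question when the gradients are spread over many directions. Assume that for some $r\ge1$ and $0<\kappa\le1$, for all $w,w'$ and all unit vectors $e$,

$$\|g(w,\xi)\|_2^2\le r,\qquad \mathbb E\|g(w,\xi)\|_2^2\ge\kappa r,\qquad \mathbb E\|g(w,\xi)-g(w',\xi)\|_2^2\le r\|w-w'\|_2^2, \tag{A1}$$

$$\mathbb E\langle e,g(w,\xi)\rangle^2\le1,\qquad \mathbb E\langle e,g(w,\xi)-g(w',\xi)\rangle^2\le\|w-w'\|_2^2. \tag{A2}$$

The second line fixes the units of loss and length. The first then says that the gradient has about $r$ times as much energy as is allowed in any one direction. Thus $r$ is an effective rank, and it may be far smaller than $D$.

Draw $Q$ uniformly from $SO(D)$, independently of the samples. Fix $0\le\beta_1<1$, $0<\beta_2<1$ and $0<\epsilon\le1$, and define the averaging weights

$$b_{ts}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t},\qquad a_{ts}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^t}\qquad(1\le s\le t).$$

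Starting from a fixed $w_1$, *rotated Adam* computes $y_t=\sqrt{D/r}\,Qg(w_t,\xi_t)$ and then, coordinate by coordinate,

$$v_t=\sum_s a_{ts}y_s^2,\qquad u_t=\frac{\sum_s b_{ts}y_s}{\sqrt{v_t}+\epsilon},\qquad w_{t+1}=w_t-\frac{\eta}{\sqrt D}Q^\top u_t. \tag{1}$$

This is ordinary bias-corrected Adam in the coordinates $Qw$, with learning rate $\eta/\sqrt D$ and stabilizer $\epsilon\sqrt{r/D}$. Negating a row of $Q$ leaves the iterates unchanged, so $O(D)$ would serve equally well.

*Scalar Adam*, essentially the AdaSGD of Wang and Wiens (2020), replaces $v_t$ by the average of its coordinates. The rotation then cancels. With $\bar w_1=w_1$, $\bar g_s=g(\bar w_s,\xi_s)$ and $h=\eta/\sqrt r$, it reads

$$\bar v_t=\frac1r\sum_s a_{ts}\|\bar g_s\|_2^2,\qquad \bar w_{t+1}=\bar w_t-\frac{h}{\sqrt{\bar v_t}+\epsilon}\sum_s b_{ts}\bar g_s. \tag{2}$$

This is momentum SGD with step size of order $h$, so $T$ steps cover gradient-flow time of order $hT$.

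Our main result is Theorem 11. Roughly, for $h$ below $1/r$ and $1-\beta_2$, it says that

$$\max_{t\le T}\|w_t-\bar w_t\|_2^2\;=\;e^{O(hT)}\cdot\widetilde O\Big(\frac1r+1-\beta_2\Big)$$

in probability. The hidden factors are polylogarithmic in $r$, $1/\epsilon$ and $1/(1-\beta_2)$, and none involves $D$. The scale $h=1/r$ is the natural one, since SGD on isotropic least squares in $r$ dimensions is unstable beyond a constant multiple of it.

The difficulty is that one rotation is used throughout. From the second step on, the gradients being rotated depend on the rotation.

### Implications

In the regime of the theorem, whatever Adam gains from its $D$ separate step sizes comes from an exceptional alignment between the problem and the axes. In almost every basis, one step size does the same job. Since $\|\nabla f\|_2\le1$ by (A2), the two loss curves agree as closely as the iterates do. This holds for each individual loss, which a comparison of worst-case rates cannot show.

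The result has limits. It requires large $r$ and $\beta_2$ near one, so it covers neither full-batch training nor sign descent; Sections 2.3 and 2.4 show that the conclusion can fail without these requirements. It follows trajectories only for flow times up to logarithmic order, and we do not prove that the factor $e^{O(hT)}$ is necessary. For longer runs we have the weaker Theorem 4, which controls the preconditioner.

### Previous work

The main tool comes from Dasgupta, Hsu and Verma (2006). They showed that almost every projection of a distribution of low eccentricity is close to a scale mixture of Gaussians. Their key step, building on Sudakov and Bobkov, is that a smoothed statistic of the projected distribution is Lipschitz in the projection matrix, with a constant set by the *largest* eigenvalue of the covariance. The resulting concentration survives a union bound over a net of balls. We apply this idea to the distribution of the gradient, and spend the union bound on the places where the optimizer might be.

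Basis dependence has mostly been studied through convergence bounds. Balles, Pedregosa and Le Roux (2020) and Xie, Mohamadi and Li (2025) bound the rates of sign descent and Adam using $\ell_\infty$ smoothness, which a rotation can worsen. Das et al. (2024) compare diagonal and non-diagonal quadratics with exact gradients. These results do not determine the rotated stochastic trajectory.

Trajectories have been described in other settings. Malladi et al. (2022) derive a diffusion limit in fixed dimension, in which Adam is preconditioned by the diagonal of the noise covariance. This suggests our conclusion, because a *fixed* matrix of high effective rank has a nearly constant diagonal in a random basis. But the covariance that Adam meets depends on that basis. In high dimension, Collins-Woodfin et al. (2024) treat scalar adaptive step sizes with Gaussian data. Xiao et al. (2025) treat signSGD on Gaussian linear regression and leave the extension to Adam as a conjecture. We know of no earlier theorem identifying the trajectory of randomly rotated Adam for a general class of losses.

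Two devices below are adapted from convergence proofs for adaptive methods (Ward, Wu and Bottou, 2019; Défossez et al., 2022): replacing the denominator by a predictable one, and bounding a sum of normalized squares by a logarithm. Lemma 5 uses Dudley's chaining method.

## 2 Examples

### 2.1 Training a layer on non-Gaussian data

Let $\xi$ consist of an input $x$ and a label, where $\|x\|_2^2\le r$ and $\mathbb E\langle e,x\rangle^4\le1$ for unit $e$. Consider the loss $\ell(Wx,\xi)$ of a weight matrix $W$ with any number of rows. Suppose the gradient $\nabla\ell$ in the first argument is 1-Lipschitz and has norm at most one. The function $\ell$ may be non-convex, and may contain further fixed layers.

Here $g=\nabla\ell(Wx,\xi)x^\top$. Minkowski's inequality gives $\mathbb E\|Ux\|_2^4\le\|U\|_F^4$ for every matrix $U$, and all the upper bounds in (A1) and (A2) follow by Cauchy–Schwarz. The lower bound asks that the noise not vanish. It holds, for instance, in logistic regression when $\mathbb E\|x\|_2^2$ is of order $r$ and the label probabilities are bounded away from 0 and 1.

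### 2.2 An advantage that the rotation removes

Let $D=2r$ with $r$ large. Let $a$ be the unit vector whose first $r$ entries are zero and whose remaining entries equal $r^{-1/2}$. Take $g=\xi-a/2$, with $\xi$ uniform on $\{\pm\frac12\}^r\times\{0\}^r$. The assumptions hold with $\kappa=1/4$. Set $h=\epsilon=1/r$, $1-\beta_2=r^{-1/2}$ and $T=r$.

If $Q=I$, each of the last $r$ coordinates of $u_t$ is at most $-1/2$, and Adam travels at least $\sqrt{r/8}$ along $a$. Scalar Adam travels at most 1. By Theorem 11, rotated Adam travels at most $1+o(1)$ with probability $1-o(1)$. The assumptions therefore allow Adam an unbounded advantage at a given step size, and the rotation removes all of it.

### 2.3 Low effective rank

Is high dimension enough by itself? It is not. Let $g$ be a constant unit vector $a$, so that $r=1$. As $\epsilon\to0$, Adam moves along $-Q^\top\mathrm{sign}(Qa)$. As $D\to\infty$, the angle between this direction and $-a$ tends to $\arccos\sqrt{2/\pi}\approx37^\circ$.

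### 2.4 Pure noise

Let $g=\xi$ be uniform on a sphere. All coordinates now have the same variance, but Adam estimates each from about $1/(1-\beta_2)$ samples. These estimation errors alone produce a squared distance of order $1-\beta_2$, as Proposition 12 shows.

## 3 Proof

### 3.1 Preliminaries

Constants $c,C>0$ depend only on $\kappa$ and $\beta_1$, and may change from line to line. Products, roots, absolute values and positive parts of vectors are taken coordinatewise. A scalar added to a vector is added to each coordinate.

Write $\|x\|=\|x\|_2/\sqrt D$ for the root mean square of the coordinates. For a vector $Y$ depending on a fresh sample $\xi$, write $\|Y\|_*=(\mathbb E_\xi\|Y\|^2)^{1/2}$. Let $y(w)=y(w,\xi)=\sqrt{D/r}\,Qg(w,\xi)$ and $\sigma(w)=\|y(w)\|_*$. The number $\sigma(w)$ does not depend on $Q$, and (A1) becomes

$$\|y(w)\|\le1,\qquad \sigma(w)^2\ge\kappa,\qquad \|y(w)-y(w')\|_*\le\|w-w'\|_2. \tag{3}$$

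The assumptions also imply $D\ge\kappa r$. Both of our theorems are trivial for bounded $r$, so we take $r$ large.

Put $\alpha=1-\beta_2$ and $\alpha_t=a_{tt}=\max_s a_{ts}$. The sequence $\alpha_t$ decreases to $\alpha$, and

$$\frac1t\le\alpha_t\le\alpha+\frac1t,\qquad \sum_s a_{ts}^2\le\alpha_t,\qquad b_{ts}\le\beta_1^{t-s}. \tag{4}$$

Finally, $\mathcal F_t$ is generated by $Q,\xi_1,\ldots,\xi_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Both $w_t$ and $\bar w_t$ are $\mathcal F_{t-1}$-measurable.

### 3.2 Overview

We use concentration on the rotation group (Meckes, 2019, Chapter 5).

**Theorem 1 (Concentration bound)** *Let $D\ge3$, and let $F:SO(D)\to\mathbb R$ be $L$-Lipschitz in the Frobenius norm. Then $\mathbb P[|F(Q)-\mathbb EF|\ge x]\le2e^{-cDx^2/L^2}$, where $c$ is an absolute constant.*

The argument has four steps.

1. At a fixed $w$, Lipschitz statistics of $y(w)$ deviate by $O(r^{-1/2})$, except with probability exponentially small in $D$. This pays for a net of the parameter space and shows that the preconditioner is nearly flat.

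2. Flatness does not yet control the trajectory. The mean gradient is itself only an $O(r^{-1/2})$ fraction of a typical gradient, so a systematic error of that size could swamp it. We show that at distance $\delta$ from the scalar run, which is independent of $Q$, the dangerous errors are only of order $\delta/\sqrt r$.

3. Few coordinates have small $v_t$, and on average over time they cannot take large steps.

4. The correlation between Adam's numerator and denominator creates a bias that is odd in each row of $Q$. Concentration makes it uniformly small. Gronwall's inequality then finishes the proof.

### 3.3 The gradient distribution at a fixed point

**Lemma 2** *Fix $z\in\mathbb R^D$ and let $\tau^2=\|z\|_2^2/r$. Each coordinate $Y$ of $\sqrt{D/r}\,Qz$ satisfies $\mathbb EY^2=\tau^2$, $\mathbb EY^4\le3\tau^4$, and*
$$\mathbb P[|Y|>x]\le2e^{-x^2/2\tau^2},\qquad \mathbb E(|Y|-x)_+^2\le4\tau^2e^{-x^2/2\tau^2}.$$

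*Proof.* The rows of $Q$ are uniform on the sphere. So $Y$ is symmetric with variance $\tau^2$, and its even moments are at most those of $N(0,\tau^2)$. This gives the tail bound, and integration gives the last inequality. ∎

The next claim is our version of Claims 4 and 5 of Dasgupta, Hsu and Verma.

**Claim 3** *Let $Z=Z(\xi)$ satisfy $\mathbb E\langle e,Z\rangle^2\le\lambda^2$ for all unit $e$, and let $Y=\sqrt{D/r}\,QZ$.*

*(a) If a functional $\Phi$ is 1-Lipschitz for $\|\cdot\|_*$, then $\mathbb P_Q[|\Phi(Y)-\mathbb E_Q\Phi(Y)|\ge x\lambda/\sqrt r]\le2e^{-cDx^2}$.*

*(b) If a functional $\psi$ of scalar random variables is 1-Lipschitz for $L^2(\xi)$, then $\mathbb P_Q[|\psi(Y_i)-\mathbb E_Q\psi(Y_i)|\ge x\lambda/\sqrt r]\le2e^{-cx^2}$.*

*Proof.* Let $Y'$ correspond to another rotation $Q'$, and denote the rows by $q_i,q_i'$. Then $\mathbb E_\xi(Y_i-Y_i')^2\le(D/r)\lambda^2\|q_i-q_i'\|_2^2$. Averaging over $i$ gives $\|Y-Y'\|_*\le\lambda\|Q-Q'\|_F/\sqrt r$. Apply Theorem 1 in each case. ∎

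For example, let $S(w)=(\mathbb E_\xi y(w)^2)^{1/2}$, a vector. Since $\mathbb E_QS_i(w)^2=\sigma(w)^2$, the mean of $S_i(w)$ is within one standard deviation of $\sigma(w)$. Part (b) therefore gives

$$\mathbb E_Q(S_i(w)-\sigma(w))^4\le C/r^2. \tag{5}$$

### 3.4 The preconditioner is flat

**Theorem 4** *Assume (A1) and (A2). For any $\eta>0$ and $t\ge1$, let $R=1+\eta t/\epsilon$ and $\sigma_t^2=\sum_s a_{ts}\sigma(w_s)^2\in[\kappa,1]$. Then*
$$\mathbb E\|\sqrt{v_t}-\sigma_t\|^2\le C\Big(\frac{\log(3rR)}r+\alpha_t\log(3r)\Big).$$

*Proof.* Let $\chi_0$ clip each coordinate to $[-K_0,K_0]$, where $K_0=2\sqrt{\log(3r)}$. At a fixed $w$, both $\|S(w)-\sigma(w)\|$ and $\|y(w)-\chi_0(y(w))\|_*$ have mean at most $C/\sqrt r$, by (5) and Lemma 2. Claim 3(a) applies to both.

Since $\|u_s\|\le1/\epsilon$, the first $t$ iterates lie within distance $R$ of $w_1$. This ball has a $(1/r)$-net of size at most $(3rR)^D$. A union bound and (3) show that, with probability at least $1-4e^{-D}$, both quantities are at most $C\sqrt{\log(3rR)/r}$ throughout the ball. They are always at most 2.

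Let $A=\sum_s a_{ts}\chi_0(y_s)^2$ and $B=\sum_s a_{ts}\mathbb E_s\chi_0(y_s)^2$. The triangle inequality, in weighted $\ell_2$ over $s$ and in $L^2(\xi)$, now gives
$$\mathbb E\|\sqrt{v_t}-\sqrt A\|^2+\mathbb E\|\sqrt B-\sigma_t\|^2\le C\log(3rR)/r.$$
Orthogonality of martingale differences gives $\mathbb E\|A-B\|^2\le\alpha_tK_0^2$. It remains to note that, in each coordinate,
$$|\sqrt A-\sqrt B|\le C\big(|A-B|+|\sqrt B-\sigma_t|\big).$$
If $B\ge\kappa/4$, the first term suffices. Otherwise $|\sqrt B-\sigma_t|\ge\sqrt\kappa/2$, and we use $|\sqrt A-\sqrt B|\le1+|A-B|$. ∎

### 3.5 Uniform control near a fixed point

Let $\Lambda=\log(3r/\alpha\epsilon)$. From now on we assume that

$$\Lambda^C(1/r+\alpha)\le1/C \tag{6}$$

for a sufficiently large $C$. If this fails, Theorem 11 holds trivially.

When $w$ moves by $\delta$, the vector $y(w)$ may change by $\delta$. The next lemma says that this change is evenly spread over the coordinates, apart from a piece that is $\sqrt r$ times smaller.

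**Lemma 5** *Fix $\bar w$. With probability at least $1-Ce^{-cr}$, every $w$ with $\delta=\|w-\bar w\|_2\le1$ satisfies the following, where $\Delta=y(w)-y(\bar w)$:*
$$\Big\|\big(\sqrt{\mathbb E_\xi\Delta^2}-6\delta-3/r\big)_+\Big\|+\big\|(|\Delta|-\Lambda^2)_+\big\|_*\le C\Big(\frac\delta{\sqrt r}+\frac1r\Big).$$

*Proof.* Let $J=\lceil\log_2r\rceil$. For $0\le j\le k\le J$, choose a $2^{-k}$-net $\mathcal N_{jk}$ of the ball of radius $2^{-j}$ about $\bar w$, with $|\mathcal N_{jk}|\le(3\cdot2^{k-j})^D$ and $\mathcal N_{jj}=\{\bar w\}$. For $k>j$, a *link* of type $(j,k)$ is a difference $Y=y(w')-y(w'')$, where $w'\in\mathcal N_{jk}$ and $w''\in\mathcal N_{j,k-1}$ are within distance $\lambda_k=3\cdot2^{-k}$.

For each link consider
$$\Phi_1=\big\|(\sqrt{\mathbb E_\xi Y^2}-\lambda_k)_+\big\|,\qquad \Phi_2=\big\|(|Y|-5\sqrt\Lambda)_+\big\|_*.$$
By (A2), Claim 3 applies with $\lambda=\lambda_k$. Each coordinate of $\sqrt{\mathbb E_\xi Y^2}$ has mean at most $\lambda_k$ by (A1), and variance at most $C\lambda_k^2/r$. Hence $\mathbb E\Phi_1\le C\lambda_k/\sqrt r$. Lemma 2 with $\tau\le2$ gives $\mathbb E\Phi_2\le Cr^{-3/2}\le C\lambda_k/\sqrt r$.

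There are at most $e^{CD(k-j)}$ links of type $(j,k)$. So by Claim 3(a), except with probability $4(J+1)^2e^{-D}\le Ce^{-cr}$, every link of every type has
$$\Phi_1+\Phi_2\le C\lambda_k\sqrt{(k-j)/r}.$$

Given $w$, take the largest $j\le J$ with $\delta\le2^{-j}$, so that $2^{-j}\le2\delta+1/r$. Using the net points nearest to $w$, write $\Delta$ as a sum of one link of each type $(j,k)$, $j<k\le J$, and a remainder of $\|\cdot\|_*$-norm at most $1/r$. The thresholds add up to $\sum_{k>j}\lambda_k\le6\delta+3/r$ and at most $5J\sqrt\Lambda\le\Lambda^2$, respectively. The lemma follows from subadditivity of the positive part and $\sum_{k>j}\lambda_k\sqrt{k-j}\le C2^{-j}$. ∎

We apply this along the scalar run. Set
$$\bar y_t=y(\bar w_t,\xi_t),\qquad\Delta_t=y_t-\bar y_t,\qquad\delta_t=\|w_t-\bar w_t\|_2.$$
Let $N$ be the first time that $\delta_t>c_0=\sqrt\kappa/100$. Define
$$I_t=\mathbf 1(t<N),\qquad x_t=\mathbb E\max_{s\le t}\delta_{s\wedge N}^2.$$
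The indicator $I_t$ is $\mathcal F_{t-1}$-measurable and nonincreasing, while $x_t$ is nondecreasing. Let $\chi$ clip coordinates to $[-K,K]$, where $K=2\Lambda^2$. We write $\zeta_t$ for $C\Lambda^C(1/r+\alpha+1/t)$, again allowing $C$ to change.

**Corollary 6** *Each of*
$$\mathbb EI_t\Big\|\big(\sqrt{\mathbb E_t\Delta_t^2}-6\delta_t-3/r\big)_+\Big\|^2,\qquad\mathbb EI_t\big\|(|\Delta_t|-\Lambda^2)_+\big\|^2,\qquad\mathbb EI_t\|y_t-\chi(y_t)\|^2$$
*is at most $C(\min(x_t,1)+1/r)/r$.*

*Proof.* Since $\bar w_t$ is independent of $Q$, Lemma 5 applies conditionally on it. Its conclusion is uniform, so it covers $w_t$ when $t<N$. The exceptional event contributes at most $Ce^{-cr}$. For the third quantity, use $|y_t-\chi(y_t)|\le(|\Delta_t|-\Lambda^2)_++(|\bar y_t|-\Lambda^2)_+$ and Lemma 2. ∎

### 3.6 Relating the two denominators

Set $\theta^2=\kappa/128$ and $H=\lceil C_0\Lambda\rceil$. We take $C_0$ large enough for the next proof and for $\beta_1^H\le e^{-4\Lambda}$. By (6), $\alpha H\le1/4$. Call coordinate $i$ *low* at time $t$ if $v_{t,i}<2\theta^2$, and let $L_t$ be the indicator vector of the low coordinates. Their fraction is $\|L_t\|^2$.

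**Lemma 7** *For $t\ge H$, we have $\mathbb EI_t\|L_t\|^2\le C(x_t+1/r)/r$ and $\mathbb P[\bar v_t<\theta^2]\le e^{-4\Lambda}$.*

*Proof.* Let $\psi(Y)=(\mathbb E_\xi\min(Y^2,6/\kappa))^{1/2}$, which is 1-Lipschitz in $L^2(\xi)$. Given $\bar w_s$, Lemma 2 yields $\mathbb E_Q\psi(y_i(\bar w_s))^2\ge\kappa-3\kappa/6=\kappa/2$. By Claim 3(b), $\psi(y_i(\bar w_s))\ge\sqrt\kappa/2$ except with probability $2e^{-cr}$.

Call $i$ *weak* at time $s$ if $\psi(y_i(w_s))<\sqrt\kappa/4$. Outside the exception above, this forces $\sqrt{\mathbb E_s\Delta_{s,i}^2}>\sqrt\kappa/4$. But $6\delta_s+3/r\le\sqrt\kappa/8$ when $s<N$. By Corollary 6 and Markov's inequality, the expectation of $I_s$ times the fraction of weak coordinates is at most $C(x_s+1/r)/r$.

If $i$ is low at time $t$, there are two cases.

Case 1: its weak times have total weight more than $1/2$ under $(a_{ts})_s$. By Markov's inequality, such coordinates contribute at most $C(x_t+1/r)/r$.

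Case 2: they do not. With $X_s=\min(y_{s,i}^2,6/\kappa)$, we then have $\sum_sa_{ts}\mathbb E_sX_s\ge\kappa/32$, while $\sum_sa_{ts}X_s<\kappa/64$. By Azuma's inequality and (4), this has probability at most $e^{-c/\alpha_t}\le e^{-cH/2}\le e^{-4\Lambda}$.

The second assertion is Azuma's inequality for the variables $\|\bar y_s\|^2\in[0,1]$, whose conditional means are at least $\kappa$. ∎

Now cap the multipliers. Let
$$\varphi(\nu)=\frac1{\max(\nu,\theta)+\epsilon},\qquad p_t=\varphi(\sqrt{v_t}),\qquad\bar p_t=\varphi(\sqrt{\bar v_t}).$$
The function $\varphi$ is bounded by $C$ and is $C$-Lipschitz. Moreover, almost everywhere,

$$\Big|\frac d{dv}\varphi(\sqrt v)\Big|\le C\min(1,1/v). \tag{7}$$

**Lemma 8** *Let $z=\sqrt D\,Qz_0$, where $z_0$ is independent of $Q$ and $\|z_0\|_2\le1$. Then $\mathbb EI_t\|(p_t-\bar p_t)z\|^2\le Cx_t+\zeta_t$.*

*Proof.* Let $v_t^\circ=\sum_sa_{ts}\bar y_s^2$. In each coordinate,
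$$|p_t-\bar p_t|\le C\Big(\sum_sa_{ts}\Delta_s^2\Big)^{1/2}+C|v_t^\circ-\bar v_t|.$$
Split $v_t^\circ-\bar v_t=\sum_sa_{ts}(\bar y_s^2-\|\bar y_s\|^2)$ into its martingale and predictable parts. Their mean squares are at most $C\alpha_t$ and $C/r$, by Lemma 2 and (5).

For the other term, let $X_s=\min(\Delta_s^2,\Lambda^4)$ and $M=\sum_sa_{ts}(X_s-2\mathbb E_sX_s)$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(M_i/\alpha_t\Lambda^4)\le1$, and hence $\mathbb E(M_i)_+\le\alpha_t\Lambda^4$. Also,
$$\sum_sa_{ts}\Delta_s^2\le4\sum_sa_{ts}\mathbb E_s\Delta_s^2+2M_++2\sum_sa_{ts}(|\Delta_s|-\Lambda^2)_+^2.$$
Corollary 6 now shows that, for a suitable $C$, the vector $G=(|p_t-\bar p_t|-C\max_{s\le t}\delta_s)_+$ satisfies $\mathbb EI_t\|G\|^2\le\zeta_t$. Its coordinates are at most $1/\theta$, and $\|z\|\le1$. Therefore
$$\mathbb EI_t\|(p_t-\bar p_t)z\|^2\le Cx_t+C\Lambda\,\mathbb EI_t\|G\|^2+C\,\mathbb E\big\|z\,\mathbf 1(|z|>2\sqrt\Lambda)\big\|^2.$$
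The last term is at most $C/r$ by Lemma 2 and Cauchy–Schwarz. ∎

On a low coordinate the true multiplier can approach $1/\epsilon$. However, large steps raise $v_t$ and soon end the low spell. The following deterministic lemma, proved in the appendix, makes this precise. Put $\omega_t=1+\Lambda\beta_2^{t-1}$.

**Lemma 9** *In each coordinate, for every $n>H$,*
$$\sum_{H<t\le n}L_t\frac{y_t^2}{v_t+\epsilon^2}\le C\sum_{H<t\le n}\omega_tL_t+C\Lambda nL_H.$$

### 3.7 The bias from sharing samples

Adam's numerator and denominator use the same recent gradients. To isolate the effect, fix $t>4H$ and write $t'=t-H$. Sums over $j$ will run over $t'<j\le t$. Then
$$v_t=\rho_tv_{t'}+\sum_ja_{tj}y_j^2,\qquad\rho_t=1-\sum_ja_{tj}\ge1-H\alpha_t\ge\tfrac12.$$
For $\nu\ge0$ and real numbers $z=(z_j)$, define
$$\Psi_t(\nu;z)=\Big(\sum_jb_{tj}\chi(z_j)\Big)\bigg[\varphi\bigg(\Big(\rho_t\nu^2+\sum_ja_{tj}\chi(z_j)^2\Big)^{1/2}\bigg)-\varphi(\nu)\bigg].$$
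Let $\vartheta_t=CHK^2\alpha_t$. By (7), the bracket is at most $\vartheta_t$ in absolute value, and $\Psi_t$ is $\vartheta_t$-Lipschitz in each $z_j$. It is also $CK$-Lipschitz in $\nu$, and it is odd under $z\mapsto-z$. We apply it to vectors coordinatewise.

**Lemma 10** *Fix $\bar w$ and $t>4H$. With probability at least $1-Ce^{-cr}$, for all $w$ with $\|w-\bar w\|_2\le1$ and all nonnegative vectors $\nu$ with $\|\nu\|\le1$,*
$$\big\|\mathbb E_{(\xi_j)}\Psi_t\big(\nu;(y(w,\xi_j))_j\big)\big\|\le CH\vartheta_t\sqrt{\Lambda/r}.$$

*Proof.* Fix $(w,\nu)$. Coordinate $i$ of the expectation is an odd function of row $i$ of $Q$, so it has mean zero. By Claim 3(b), its variance is at most $CH^2\vartheta_t^2/r$. The left side therefore has mean at most $CH\vartheta_t/\sqrt r$. It is also an $H\vartheta_t$-Lipschitz functional of $y(w)$.

Apply Claim 3(a) with $x=C\sqrt\Lambda$ on a $(1/r)$-net for $w$ and an $(\alpha/r)$-net for $\nu$ in the norm $\|\cdot\|$. There are at most $e^{CD\Lambda}$ pairs, so the union bound fails with probability at most $2e^{-D}$. Passing from the nets to all pairs costs at most $H\vartheta_t/r+CK\alpha/r$. ∎

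### 3.8 The two trajectories

**Theorem 11** *Assume (A1) and (A2). Run rotated Adam (1) and scalar Adam (2) from the same fixed point on the same samples. Let $\alpha=1-\beta_2$ and $\Lambda=\log(3r/\alpha\epsilon)$, and suppose $h=\eta/\sqrt r\le\min(1/r,\alpha/\Lambda)$. Then for every $T$,*
$$\mathbb E\min\Big\{1,\ \max_{t\le T+1}\|w_t-\bar w_t\|_2^2\Big\}\le C\Lambda^Ce^{ChT}\Big(\frac1r+\alpha\Big).$$
*The expectation is over the rotation and the samples, and $C$ depends only on $\kappa$ and $\beta_1$.*

*Proof.* Let $\bar u_t=\sum_sb_{ts}\bar y_s/(\sqrt{\bar v_t}+\epsilon)$, so that $\delta_{n+1}=\eta\|\sum_{t\le n}(u_t-\bar u_t)\|$. Note that $\eta^2=h^2r\le h\le1/r$.

By (6) we have $\beta_2\ge\beta_1$, so $\sum_sb_{ts}^2/a_{ts}\le C/\alpha_t$. Cauchy–Schwarz gives

$$\|u_t\|,\ \|\bar u_t\|\le C/\sqrt{\alpha_t}\le C\sqrt t. \tag{8}$$

Thus $\delta_t^2\le C\Lambda^3/r$ for $t\le4H+1$. In particular, $N>4H+1$.

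Call a sequence of random vectors $(Z_t)_{t>4H}$ *tame* if, for every $n$,
$$\mathbb E\max_{k\le n,\ k<N}\Big\|\eta\sum_{4H<t\le k}Z_t\Big\|^2\le\sum_{t\le n}he^{h(n-t)}(C\omega_tx_t+\zeta_t).$$
Either of the following conditions suffices.

(i) $r\,\mathbb EI_t\|Z_t\|^2\le Cx_t+\zeta_t$.

(ii) For $t<N$, the sequence agrees with a martingale difference sequence whose mean squared norms are at most $Cx_t+\zeta_t$.

For (ii), use Doob's inequality and $\eta^2\le h$. For (i), use the Cauchy–Schwarz bound

$$\Big(\eta\sum_{t\le n}I_t\|Z_t\|\Big)^2\le2\sum_{t\le n}he^{h(n-t)}\,rI_t\|Z_t\|^2. \tag{9}$$

For $t>4H$, let $m_t=\sum_jb_{tj}y_j$ and $\bar m_t=\sum_jb_{tj}\bar y_j$ be the momenta cut off at lag $H$. Define
$$B_t=m_t\Big(\frac1{\sqrt{v_t}+\epsilon}-p_t\Big),\qquad U_t=\Psi_t\big(\sqrt{v_{t'}};(y(w_{t'+1},\xi_j))_j\big),\qquad\bar U_t=\bar m_t(\bar p_t-\bar p_{t'}),$$
and define remainders by
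$$u_t=m_tp_{t'}+U_t+B_t+R_t,\qquad\bar u_t=\bar m_t\bar p_{t'}+\bar U_t+\bar R_t.$$
We show that each piece of $u_t-\bar u_t$ is tame.

*The leading terms.* Fix a lag $0\le k<H$, let $j=t-k$, and put
$$d_t=y_jp_{t'}-\bar y_j\bar p_{t'}=\Delta_jp_{t'}+\bar y_j(p_{t'}-\bar p_{t'}).$$
The multipliers are $\mathcal F_{j-1}$-measurable. By (3), $\mathbb E_j\|\Delta_j\|^2\le\delta_j^2$, and by (A2), $r\|\mathbb E_j\Delta_j\|^2\le\delta_j^2$. Lemma 8 applies at time $t'\ge t/2$ with $z=\bar y_j$, and by (A2) also with $z=\sqrt r\,\mathbb E_j\bar y_j$. Hence
$$\mathbb EI_j\|d_t\|^2+r\,\mathbb EI_j\|\mathbb E_jd_t\|^2\le Cx_t+\zeta_t.$$
So $\mathbb E_jd_t$ satisfies (i), and $d_t-\mathbb E_jd_t$ satisfies (ii) through the martingale differences $I_j(d_t-\mathbb E_jd_t)$. Multiply by the deterministic weights $b_{t,t-k}\le\beta_1^k$ and sum over $k$ using Minkowski's inequality. This shows that $m_tp_{t'}-\bar m_t\bar p_{t'}$ is tame.

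*The bias terms.* The pair $(w_{t'+1},\sqrt{v_{t'}})$ is $\mathcal F_{t'}$-measurable, and $\|\sqrt{v_{t'}}\|\le1$. Lemma 10, centered at $\bar w_{t'+1}$, shows that $\mathbb E[U_t\mid\mathcal F_{t'}]$ satisfies (i). On its exceptional event we use $\|U_t\|\le K\vartheta_t$.

In the scalar run, $|\bar p_t-\bar p_{t'}|\le CH\alpha_t$. This factor is a scalar, so testing against unit vectors and using (A2) gives $\|\mathbb E[\bar U_t\mid\mathcal F_{t'}]\|\le CH\alpha_t/\sqrt r$. This also satisfies (i).

After subtracting these conditional means, $U_t$ and $\bar U_t$ each split into $H$ martingale difference sequences, one for each residue of $t$ modulo $H$. Their squared norms are at most $\zeta_t$. Criterion (ii) applies with no $x_t$ term, so the factors of $H$ are absorbed into $\zeta_t$.

*The remainders.* Cutting off the momentum changes either update by at most $\beta_1^H/\epsilon\le1/r$ in norm. Together with Lemma 7, this gives $\mathbb E\|\bar R_t\|^2\le C/r^2$.

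The rest of $R_t$ is $m_t(p_t-p_{t'})-U_t$. We pass from the first expression to the second in three moves, and record what each contributes to $r\,\mathbb EI_t\|R_t\|^2$.

- Clip the $y_j$ in the numerator. The error is at most $C\sum_jb_{tj}|y_j-\chi(y_j)|$, which contributes $C(x_t+1/r)$ by Corollary 6.
- Clip the $y_j$ in $v_t$. The error is at most $CK(\alpha_t\sum_j(y_j-\chi(y_j))^2)^{1/2}$, which contributes $CK^2H\alpha_t\le\zeta_t$.
- Replace each $w_j$ by $w_{t'+1}$. By (8), $\|w_j-w_{t'+1}\|_2^2\le C\eta^2H^2/\alpha_t$. By (3) and the Lipschitz property of $\Psi_t$, this contributes $Cr\eta^2H^4\vartheta_t^2/\alpha_t\le\zeta_t$.

Thus both remainders satisfy (i).

*The low coordinates.* The vector $B_t$ is supported where $v_t<\theta^2$. For $t'<j\le t$ we have $v_t\ge(1-H\alpha_t)v_j\ge v_j/2$, so such coordinates are low at time $j$. By Jensen's inequality,
$$B_t^2\le2\sum_jb_{tj}L_j\frac{y_j^2}{v_j+\epsilon^2}.$$
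Sum over $t\le\min(n,N-1)$, apply Lemma 9, and then apply Lemma 7. Since $I_H=1$ and $x_H\le C\Lambda^3/r$, we obtain, for every $n$,
$$\sum_{4H<t\le n}r\,\mathbb EI_t\|B_t\|^2\le\sum_{t\le n}(C\omega_tx_t+\zeta_t).$$
Summation by parts lets us insert the decreasing weights $e^{-ht}$ on both sides. By (9), $B_t$ is tame.

Adding the pieces and the first $4H$ steps gives
$$x_{n+1}\le\frac{C\Lambda^3}r+\sum_{t\le n}he^{h(n-t)}(C\omega_tx_t+\zeta_t).$$
We have $\sum_the^{-ht}\le1$. Splitting at $t=r$ also gives $\sum_the^{-ht}/t\le C\Lambda/r$. So $X_t=e^{-h(t-1)}x_t$ obeys
$$X_{n+1}\le C\Lambda^C(1/r+\alpha)+C\sum_{t\le n}h\omega_tX_t.$$
Since $\sum_{t\le T}h\omega_t\le hT+h\Lambda/\alpha\le hT+1$, the discrete Gronwall inequality yields $x_{T+1}\le C\Lambda^Ce^{ChT}(1/r+\alpha)$. Finally, by the definition of $N$,
$$\min\Big\{1,\max_{t\le T+1}\delta_t^2\Big\}\le c_0^{-2}\max_{t\le T+1}\delta_{t\wedge N}^2,$$
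and taking expectations completes the proof. ∎

## 4 Appendix: Lemma 9 and a lower bound

*Proof of Lemma 9.* Fix a coordinate. Let $A_t=1/\alpha_t=\sum_{i=0}^{t-1}\beta_2^i$ and $V_t=A_t(v_t+\epsilon^2)$. Then $V_t=\beta_2V_{t-1}+y_t^2+\epsilon^2$, so
$$\frac{y_t^2}{V_t}\le1-\frac{\beta_2V_{t-1}}{V_t}\le\log\frac{V_t}{\beta_2V_{t-1}}.$$
Let $(j,k]$ be a maximal run of low times within $(H,n]$. The $A_t$ increase, and $A_k\log(1/\beta_2)\le2$ because $\alpha\le1/2$. Therefore
$$\sum_{j<t\le k}\frac{y_t^2}{v_t+\epsilon^2}\le A_k\log\frac{V_k}{V_j}+2(k-j).$$

Case 1: time $j$ is not low. Then $v_k<v_j$, so $V_k/V_j\le A_k/A_j\le1/\alpha$. Using $x\log x\le(x-1)(1+\log x)$,
$$A_k\log\frac{A_k}{A_j}\le(A_k-A_j)(1+\Lambda)=(1+\Lambda)\sum_{j<t\le k}\beta_2^{t-1}.$$

Case 2: time $j$ is low. By maximality, $j=H$ and $L_H=1$. Here $A_k\le n$ and $V_k/V_j\le2/\alpha\epsilon^2$, so the first term is at most $C\Lambda n$.

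Summing over the runs proves the lemma. ∎

**Proposition 12** *Let $D=r\ge3$, and let $g(w,\xi)=\xi$ be uniform on the sphere of radius $\sqrt r$. Take $\beta_1=0$, $\epsilon=1$, $h=1/r$ and $T=r$, and suppose $\Lambda/r\le\alpha\le1/2$. Then the hypotheses of Theorem 11 hold with $\kappa=1$, and*
$$\mathbb E\min\{1,\delta_{T+1}^2\}\ge c(1/r+\alpha).$$

*Proof.* The hypotheses are immediate, and $\bar v_t=1$. In a fixed coordinate, the $y_t$ are i.i.d. and symmetric, with variance one, subgaussian tails and $\mathrm{Var}(y_t^2)\ge1/2$. In that coordinate the difference of the updates is
$$X_t=u_t-\bar u_t=Z_t/W_t,\qquad Z_t=y_t(1-v_t),\qquad W_t=2(1+\sqrt{v_t})^2.$$

By the Marcinkiewicz–Zygmund inequality, each fixed $L^p$ norm of $v_t-1$ is $O(\sqrt{\alpha_t})$. Hölder's inequality then gives $\mathbb EX_t^4\le C\alpha_t^2$ and $\mathbb EZ_t^2W_t^2\le C\alpha_t$. For $t\ge2$, conditioning on $y_t$ gives
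$$\mathbb EZ_t^2\ge\mathrm{Var}(y_1^2)\sum_{s<t}a_{ts}^2\ge c\alpha_t.$$
Since $(\mathbb EZ_t^2)^2\le\mathbb EX_t^2\cdot\mathbb EZ_t^2W_t^2$, it follows that $\mathbb EX_t^2\ge c\alpha_t\ge c\alpha$.

Given all the $|y_t|$, the signs of the $X_t$ are independent and uniform. Also $\eta^2=1/r$, and $\sum_{t\le r}\alpha_t\le C\alpha r$ by (4). Averaging over coordinates, with Jensen's inequality for the fourth moment,
$$\mathbb E\delta_{T+1}^2=\frac1r\sum_t\mathbb EX_t^2\ge c\alpha,\qquad\mathbb E\delta_{T+1}^4\le\frac3{r^2}\,\mathbb E\Big(\sum_tX_t^2\Big)^2\le C\alpha^2.$$
By the Paley–Zygmund inequality, $\delta_{T+1}^2\ge c\alpha$ with probability at least $c$. Since $\alpha\ge1/r$, the proposition follows. ∎

## References

Balles, L., Pedregosa, F. and Le Roux, N. (2020). The geometry of sign gradient descent. arXiv preprint.

Collins-Woodfin, E., Seroussi, I., García Malaxechebarría, B., Mackenzie, A., Paquette, E. and Paquette, C. (2024). The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. *NeurIPS*.

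Das, R., Agarwal, N., Sanghavi, S. and Dhillon, I. (2024). Towards quantifying the preconditioning effect of Adam. arXiv preprint.

Dasgupta, S., Hsu, D. and Verma, N. (2006). A concentration theorem for projections. *UAI*. Posted on arXiv in 2012.

Défossez, A., Bottou, L., Bach, F. and Usunier, N. (2022). A simple convergence proof of Adam and Adagrad. *TMLR*.

Kingma, D. and Ba, J. (2015). Adam: a method for stochastic optimization. *ICLR*.

Maes, L., Zhang, T. H., et al. (2024). Understanding Adam requires better rotation dependent assumptions. arXiv preprint.

Malladi, S., Lyu, K., Panigrahi, A. and Arora, S. (2022). On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Wang, J. and Wiens, J. (2020). AdaSGD: bridging the gap between SGD and Adam. arXiv preprint.

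Ward, R., Wu, X. and Bottou, L. (2019). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *ICML*.

Xiao, K. L., Marshall, N., Agarwala, A. and Paquette, E. (2025). Exact risk curves of signSGD in high dimensions: quantifying preconditioning and noise-compression effects. *ICML*.

Xie, S., Mohamadi, M. A. and Li, Z. (2025). Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. *ICLR*.
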